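# Counting Missed Failures: A Short Proof of the False-Acceptance Bounds for Generative Test-Driven Development

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coding agent that adapts to test feedback may pass its tests with an implementation that fails on too many inputs. Kato (2026) bounds the probability of this event for a reused hidden test set and for fresh audits over any number of rounds. We derive both results, with their original hypotheses and exact constants, from a single two-sentence count. The proof is shorter than the original, but its mechanism is still the classical union bound, and we do not obtain a conceptually simpler argument at this generality. When the evaluator reports failures in a priority order, the mechanism can be replaced: one bijection removes the enumeration of feedback histories and gives the exact worst-case probability.

## 1 Introduction

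In Generative Test-Driven Development (GTDD), a coding agent submits successive implementations and receives counterexamples from a separate tester (Kato, 2026). An implementation is accepted on the strength of a random sample of test cases. Since each submission can depend on earlier feedback, a guarantee for one fixed program does not by itself justify acceptance.

The main theoretical result of that paper has two parts. For a hidden test set that is reused, the probability of false acceptance is at most the bound for one candidate multiplied by the number of possible feedback histories (Theorem 4.5 there). For audits drawn after each candidate is committed, a summable error allocation controls false acceptance over an unbounded horizon (Theorem 4.14, with finite-horizon forms in Theorems 4.10 and 4.12). This note asks how little is needed to prove both parts.

### 1.1 Contribution

We prove all four statements in Sections 3.1–3.3 without relying on any result of Kato (2026). The original route computes the pass probability for every failure count, shows that it is monotone in that count, and then treats the four statements separately. We instead delete the threshold number of failures from the population and count the samples that remain. The general formula and its maximization are then unnecessary, finite and unbounded horizons share one proof, and the same count covers audits that permit failures.

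This saving is modest. At full strength our proof is a compressed form of the known argument, and **we fall short of a proof that is simpler in principle than the classical union bound**. Proposition 3.4 shows that, for arbitrary messages, the number of histories cannot be replaced by anything smaller.

A different argument is available under an additional assumption. If the evaluator reports the first failures in some ranking, a bijection gives the exact worst-case probability with no sum over histories or rounds (Theorem 3.5). In the running example of Kato (2026), it lowers the sufficient number of hidden tests from 473 to 300. We do not treat that paper's probing lower bound or its e-process.

### 1.2 Related Work

The tools used here are classical, and we indicate the origin of each.

**Counting hypotheses and histories.** The union bound over a finite list of inaccurate hypotheses is the Occam argument of Blumer et al. (1987). Dwork et al. (2015, Section 2.3) apply it to the outputs of an adaptive analysis, and Blum and Hardt (2015) apply it to the nodes of a feedback tree. These are the closest predecessors of our proof of Theorem 3.2. Bertran et al. (2026) use the same method for research agents. Our deletion step is a form of the containment observation in the proof of Proposition 4.2 of Kato (2026).

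**Fresh samples.** Angluin (1987) tests successive hypotheses on new random samples with summable error probabilities. Theorem 3.3 is a finite-population version of this device. The observation that repository acceptance requires only a maximum over families is taken from Kato (2026).

**Exact tails and stable compression.** Campi and Garatti (2008) obtain an exact binomial tail for scenario programs. Bousquet et al. (2020) remove a logarithmic factor for stable compression schemes, and Hanneke and Kontorovich (2021) apply this to the Perceptron, which repeatedly corrects its mistakes on one sample. Theorem A.1 of *Foundations and Limits of Risk Guarantees for Scenario Decisions* (2026) gives an exact finite-population bound which, for constant thresholds, is the tail in our Theorem 3.5. We therefore claim neither that tail nor the resulting rate as new. We give a direct derivation for the testing protocol, using the principle of deferred decisions (Motwani and Raghavan, 1995).

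## 2 Problem Setup

We keep the evaluation model of Kato (2026) and describe each candidate by the cases it fails. All policies are measurable, and $\alpha\in(0,1)$ is the error target.

**Test cases and candidates.** The population $\mathcal U$ has $N\ge1$ cases. A candidate $f$ has a fixed failure set $F(f)\subseteq\mathcal U$, and it *passes* a set $S$ when $S\cap F(f)=\varnothing$. For a tolerance $\rho\in(0,1)$, the candidate is *bad* when $|F(f)|/N>\rho$, that is, when it has at least
$$K=\lfloor\rho N\rfloor+1$$
failures. Note that $\rho N<K\le N$. A candidate class is *unrestricted* if it realizes every failure set. This property is used only to show that bounds are attained.

**The sampling constant.** For $0\le n\le N$, put
$$q_{N,\rho}(n)=\binom{N-K}{n}\Big/\binom Nn .$$
This ratio is zero for $n>N-K$ and equals $\prod_{i=0}^{n-1}\bigl(1-K/(N-i)\bigr)$ otherwise. Hence
$$q_{N,\rho}(n)\le(1-\rho)^n. \tag{1}$$

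## 3 Theoretical Analysis

We first count the samples that a fixed list of candidates can pass incorrectly. Sections 3.2 and 3.3 apply this count to reused tests and fresh audits, which completes the proof of the main result. Section 3.4 examines when the histories need to be counted.

### 3.1 False Acceptance Probability

The following count is the only fact about sampling that the two main proofs require.

**Proposition 3.1 (A fixed list of candidates).** *Fix $h$ candidates, and let $S$ be a uniform $n$-subset of $\mathcal U$. The probability that a bad one among them passes $S$ is at most $h\,q_{N,\rho}(n)$.*

*Proof.* Take a bad candidate and delete $K$ of its failures from $\mathcal U$. Every set it passes lies among the remaining $N-K$ cases, so each bad candidate accounts for at most $\binom{N-K}{n}$ of the $\binom Nn$ equally likely samples. ∎

### 3.2 Error Bounds under Repeated Feedback

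Feedback from a hidden test set affects which candidate the agent submits. It does not affect the list of candidates that the agent could submit.

**Assumption 3.1 (A reused hidden test set).** The set $S$ is a uniform $n$-subset of $\mathcal U$, and the randomness $\xi$ is independent of $S$. In round $t\le T$, the candidate $f_t$ is a function of $\xi$ and the earlier messages $W_1,\dots,W_{t-1}$, and it is accepted if it passes $S$. Given $\xi$ and the earlier messages, $W_s$ has at most $L_s$ possible values, where $L_s$ is deterministic.

Let $\mathcal T_{t-1}(\xi)$ be the set of histories $(W_1,\dots,W_{t-1})$ that are possible given $\xi$, as the test set varies. Let $p$ be the probability that a bad candidate is accepted in some round.

**Theorem 3.2 (History bound; Kato, Theorem 4.5).** *Under Assumption 3.1,*
$$p\le\min\Bigl\{1,\ q_{N,\rho}(n)\,\mathbb E\sum_{t=1}^T|\mathcal T_{t-1}(\xi)|\Bigr\},\qquad |\mathcal T_{t-1}(\xi)|\le\prod_{s=1}^{t-1}L_s. \tag{2}$$
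*If each message is a set of at most $k$ cases together with an acceptance bit, then $L_s=2\sum_{i=0}^{\min\{k,N\}}\binom Ni\le2(N+1)^k$ is admissible, and $p\le\alpha$ whenever*
$$n\ge\frac{\log(T/\alpha)+(T-1)\bigl(k\log(N+1)+\log2\bigr)}{\log\bigl(1/(1-\rho)\bigr)}. \tag{3}$$
*The factor $2$ and the term $\log2$ can be dropped when the bit is hidden or is a function of the remaining feedback.*

*Proof.* Fix $\xi$, so that $S$ is still uniform, and list the agent's candidate for every possible history of length less than $T$. The list does not depend on $S$ and contains every submission. Proposition 3.1, averaged over $\xi$, gives the first bound in (2). Choosing the messages one at a time gives the second.

A set of at most $k$ cases, sorted and padded with blanks, is a word of length $k$ on $N+1$ letters. The bit at most doubles the number of messages, and adds none if it is hidden or determined. The list thus has at most $T\bigl(2(N+1)^k\bigr)^{T-1}$ entries. Condition (3) says that this number times $(1-\rho)^n$ is at most $\alpha$, so (1) finishes the proof. ∎

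### 3.3 Sequential Error Control

When the sample is drawn after commitment, the list has one entry. Consider trajectories $a\le M$, rounds $t\ge1$, and requirement families $j\le J$. Family $j$ of trajectory $a$ has a fixed population of size $N_{a,j}$. Let $\mathcal F^-_{a,t}$ be the information available just before the audit in round $(a,t)$.

**Assumption 3.2 (Fresh audits).** The $\sigma$-field $\mathcal F^-_{a,t}$ determines whether the round is audited, the candidate, the tolerances $\rho_{a,t,j}$, and the sample sizes $n_{a,t,j}$. Given $\mathcal F^-_{a,t}$, the sample of family $j$ is a uniform $n_{a,t,j}$-subset of its population. The samples of different families need not be independent.

Write $q_{a,t,j}=q_{N_{a,j},\rho_{a,t,j}}(n_{a,t,j})$, which is at most $(1-\rho_{a,t,j})^{n_{a,t,j}}$ by (1). Let $B_{a,t,j}$ be the event that the candidate is bad for family $j$ and passes that family's sample. Accepting the repository requires passing every family's sample, and possibly further tests. Let $E_{a,t}$ be the event that the repository is accepted although the candidate is bad for some family. In a round without an audit, these events are empty and we set $q_{a,t,j}=0$.

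**Theorem 3.3 (Fresh-audit bounds; Kato, Theorems 4.10, 4.12, and 4.14).** *Under Assumption 3.2, with $t$ ranging over a finite or an unbounded horizon,*
$$\Pr\Bigl(\bigcup_{a,t,j}B_{a,t,j}\Bigr)\le\mathbb E\sum_{a,t,j}q_{a,t,j},\qquad \Pr\Bigl(\bigcup_{a,t}E_{a,t}\Bigr)\le\mathbb E\sum_{a,t}\max_j q_{a,t,j}. \tag{4}$$
*In particular, suppose that $\max_jq_{a,t,j}\le\varepsilon_{a,t}$ for possibly random allocations with $\sum_{a,t}\varepsilon_{a,t}\le\alpha$ almost surely. Then the probability of any false acceptance is at most $\alpha$, for every policy of candidate selection and stopping.*

*Proof.* Condition on $\mathcal F^-_{a,t}$. Proposition 3.1 with $h=1$ bounds the conditional probability of $B_{a,t,j}$ by $q_{a,t,j}$. The conditioning also fixes the families for which the candidate is bad. If there are none, $E_{a,t}$ is impossible. Otherwise $E_{a,t}$ implies $B_{a,t,j}$ for each of them, so its conditional probability is at most $\max_jq_{a,t,j}$. Taking expectations and adding the countably many nonnegative terms gives (4). Under the allocation, the last sum in (4) is at most $\alpha$ almost surely. ∎

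**Remark (Audits that permit failures).** Suppose that passing allows up to $c$ sampled failures. A passed sample then contains at most $c$ of the $K$ cases deleted in Proposition 3.1. Bounds (2) and (4) therefore hold with $\sum_{i=0}^{\min\{c,n\}}\binom Ki\binom{N-K}{n-i}\big/\binom Nn$ in place of $q_{N,\rho}(n)$.

### 3.4 Exact Bounds under Repeated Feedback

Whether every history must be counted depends on the feedback rule. We consider arbitrary messages first and ranked counterexamples second.

**Arbitrary messages.** Assumption 3.1 allows an evaluator that uses its messages to name the test set. Such an evaluator can make (2) an equality, as Appendix A shows.

**Proposition 3.4 (Attainment of the history bound).** *Let $n=N-K$, and let positive integers $L_s$ satisfy $H:=\sum_{t=1}^T\prod_{s<t}L_s\le\binom NK$. In the unrestricted class, there are an agent and a feedback rule, with the acceptance bit hidden, that satisfy Assumption 3.1 and have $p=H\,q_{N,\rho}(n)$.*

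**Ranked counterexamples.** An evaluator that returns, for example, the shortest failing traces with ties broken by identifier has much less freedom.

**Assumption 3.3 (Ranked feedback).** Let $S$, $\xi$, and the acceptance rule be as in Assumption 3.1, and let $k\ge1$. In round $t$, the evaluator ranks the unreported cases of $F(f_t)$ and reports the first one that belongs to $S$. It repeats this step until it has made $k$ reports in the round or finds no such case. Each candidate and each ranking is determined by $\xi$, the current round, and the earlier reports with their round numbers.

The reports determine the acceptance bit, because $f_t$ passes exactly when it fails no previously reported case and round $t$ produces no report. The agent may therefore observe this bit.

**Theorem 3.5 (Exact bound for ranked feedback).** *Put $d=k(T-1)$ and $m=\min\{N,K+d\}$, and let $X=|S\cap D|$ for a fixed $m$-subset $D$ of $\mathcal U$. Under Assumption 3.3,*
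$$p\le\Pr(X\le m-K)=\sum_{i=0}^{\min\{m-K,\,n\}}\binom mi\binom{N-m}{n-i}\Big/\binom Nn. \tag{5}$$
*For every such evaluator, some agent in the unrestricted class attains equality.*

*Proof.* Fix $\xi$. Let the evaluator go down each ranking, ask whether each case belongs to $S$, and stop at the first yes. It remembers the answers and never asks about a case twice. After round $T$, it asks about all remaining cases in a fixed order. The answers form a binary word $x(S)$ of length $N$ with $n$ ones. Each question is determined by the earlier answers, so $x(S)$ determines $S$. Thus $S\mapsto x(S)$ is a bijection onto the $\binom Nn$ such words, and $x(S)$ is uniform.

Suppose that a bad $f_t$ passes $S$. None of its failures lies in $S$, so the first ranking of round $t$ contains all of them and is read to the end. At that moment the word has at least $K$ zeros. It has at most $d$ ones, since each one was a report in an earlier round. The $K$-th zero therefore occurs within the first $m$ letters, and these letters contain at most $m-K$ ones. The number of ones among the first $m$ letters has the distribution of $X$, which proves (5).

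For equality, let $f_t$ fail exactly on the unreported cases of $D$. Each round reports $k$ further members of $S\cap D$, or all that remain. If $X\le m-K\le d$, they have all been reported before round $T$. Then $F(f_T)=D\setminus S$, so $f_T$ is bad and passes. ∎

**Corollary 3.6 (Sample size for ranked feedback).** *Under Assumption 3.3,*
$$p\le N^d\,q_{N,\rho}(n)\qquad\text{and}\qquad p\le2^d\Bigl(1-\frac{n}{2N}\Bigr)^m\le2^de^{-\rho n/2}. \tag{6}$$

Appendix A gives the calculation. The first bound recovers condition (3) for these evaluators. The second shows that $n\ge2\bigl(d\log2+\log(1/\alpha)\bigr)/\rho$ suffices, with no dependence on $N$.

For $N=500$, $k=6$, $T=4$, and $\rho=\alpha=0.05$, we have $K=26$, $d=18$, and $m=44$. At $n=300$, equation (6) gives $p\le2^{18}(0.7)^{44}<0.041$. For the same parameters, Kato (2026) obtains $n=473$ from the history bound without the acceptance bit.

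## 4 Discussion

The two arguments differ in what they assume about the evaluator.

**General feedback.** Theorems 3.2 and 3.3 apply one count to two lists: all candidates that the agent could submit, or the single candidate it has committed. Nothing about the content of the messages is used, and Proposition 3.4 shows that the resulting factor can be exact.

**Ranked feedback.** Theorem 3.5 does not replace Theorem 3.2, because it excludes messages such as test scores. Within its scope it identifies a worst-case agent, which starts with $m$ failures and repairs only the cases that are reported.

## 5 Conclusion

The history bound and the fresh-audit bounds for GTDD follow at full strength from counting the samples that avoid $K$ specified failures. This shortens the original proofs while keeping their underlying principle. For ranked counterexamples, a bijection dispenses with feedback histories and yields the exact worst-case probability of false acceptance.

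## A Proofs for the Exact Bounds

This appendix contains the two remaining calculations for Section 3.4. Neither is used in Theorems 3.2 and 3.3.

*Proof of Proposition 3.4.* There are $H$ words $\tau$ of length less than $T$ whose $s$-th letter lies in $\{1,\dots,L_s\}$, including the empty word. Since $H\le\binom NK=\binom Nn$, we can assign them distinct $n$-subsets $S_\tau$. When $S=S_\tau$, the evaluator sends the letters of $\tau$ as its first messages. Every message not specified in this way is $1$.

After history $\tau$, the agent submits a candidate with failure set $\mathcal U\setminus S_\tau$, which has $K$ elements. Each $S_\tau$ thus produces a false acceptance in round $|\tau|+1$. Hence $p\ge H/\binom Nn=H\,q_{N,\rho}(n)$, and Theorem 3.2 gives the reverse inequality. ∎

*Proof of Corollary 3.6.* If $X\le m-K$, then $S$ avoids some $K$-subset of $D$. There are $\binom m{m-K}\le N^d$ such subsets, and each is avoided with probability $q_{N,\rho}(n)$. Together with (5), this gives the first bound.

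For the second, a fixed set $A$ is avoided by $S$ with probability $\prod_{i=0}^{|A|-1}\bigl(1-n/(N-i)\bigr)$ if $|A|\le N-n$, and with probability zero otherwise. In both cases the probability is at most $(1-n/N)^{|A|}$. Exactly $2^{m-X}$ subsets of $D$ are avoided, so
$$\mathbb E\,2^{m-X}\le\sum_{A\subseteq D}\Bigl(1-\frac nN\Bigr)^{|A|}=\Bigl(2-\frac nN\Bigr)^m.$$
Markov's inequality and $m-K\le d$ now give
$$\Pr(X\le m-K)\le2^{-K}\Bigl(2-\frac nN\Bigr)^m\le2^d\Bigl(1-\frac n{2N}\Bigr)^m.$$
The last inequality in (6) follows from $1-u\le e^{-u}$ and $m\ge K>\rho N$. ∎
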